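# Localization of the principal components of infinite variance functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional principal components (FPCs) of a Lévy process with finite variance are sinusoids. When the variance is infinite, the sample FPCs converge in distribution to the eigenfunctions of a random operator. We show that these eigenfunctions behave like wavelets. We consider curves on an interval whose extremes are impulse responses of a linear differential operator, started at a random time with a suitably regular density. This class includes heavy-tailed Lévy processes, stochastic integrals and continuous time autoregressions. For every tail index $\alpha\in(0,2)$, the $j$th limiting FPC decays exponentially, on the scale $1/j$, away from a random center. For first order operators we find the exact rate, $\pi\cot(\pi\alpha/(2+\alpha))$ in a natural time scale. For curves driven by symmetric stable noise, keeping the $n$ largest scores attains the best rate of $n$-term approximation available in any orthonormal basis. This remains true for the sample FPCs if $n$ is at most a small power of the sample size. An averaged form of localization holds in a nonparametric model whose extreme curves are smooth apart from one singularity.

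*AMS 2020 Subject Classification:* primary 62H25; secondary 60G52, 82B44

*Keywords:* Anderson localization, Functional data, Infinite variance, Nonlinear approximation, Principal components, Regular variation

## 1. Introduction

Principal components are the standard means of reducing a sample of curves to a few numbers per curve, see e.g. Horváth and Kokoszka [14]. Given $X_1,\dots,X_N\in L^2=L^2[0,1]$, one computes the eigenfunctions $\hat v_j$ of

$$\widehat C=\frac1N\sum_{n=1}^N(X_n-\bar X_N)\otimes(X_n-\bar X_N)$$

and represents each curve by its scores with respect to them. If the variance is finite, the $\hat v_j$ estimate the Karhunen–Loève basis. For a square integrable Lévy process, this basis is

$$\sqrt2\sin((j-1/2)\pi t),\qquad j\ge1,\tag{1}$$

whatever the jumps are, see Hackmann [13]. Sinusoids represent jumps poorly, and this is a classical argument for preferring wavelets to FPCs, see Cohen and d'Ales [7] and Fageot et al. [10].

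Suppose now that the curves are regularly varying with index $\alpha$. Kokoszka et al. [17] showed that the Karhunen–Loève basis remains the target if $\alpha\in(2,4)$. Kokoszka and Kulik [16] showed that for $\alpha<2$ the normalized $\widehat C$ converges in distribution to a random operator $C_\infty$, whose eigenfunctions $V_j$ become the limits of the $\hat v_j$. In the examples that they solve, the $V_j$ are deterministic functions up to a random ordering. Two basic questions remain, even for a stable Lévy process. What do the $V_j$ look like? Are they any good for representing the data?

We answer both questions for curves whose extremes are generated by one shock passing through a linear differential equation. For every $\alpha<2$, the function $V_j$ is a wave packet of width of order $1/j$, placed at a random time (Theorem 2). For a Lévy process, its envelope is

$$\exp\Big\{-\pi\cot\Big(\frac{\pi\alpha}{2+\alpha}\Big)\,j\,|t-\tau_j|+o(j)\Big\},$$

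and the rate vanishes as $\alpha\uparrow2$ (Theorem 5). Thus ordinary FPCA, with no penalty or tuning, produces a wavelet-like basis. This basis also has the approximation power of wavelets. For a symmetric stable Lévy process, the $n$ largest scores give an error of order $n^{-1/\alpha}$. No orthonormal basis gives a better order, and the basis (1) gives at best $n^{-1/2}$ (Theorems 3 and 4).

Localized FPCs have previously been obtained by imposing a penalty, see Chen and Lei [5]. Pad and Unser [19] showed that wavelets are well suited to stable autoregressions under a criterion of independence. PCA of the angular parts of extreme curves, studied by Clémençon et al. [6], is a different procedure with a deterministic target.

The mechanism behind our results is Anderson localization, for which we refer to Carmona and Lacroix [4]. We identify the eigenvalue problem for $C_\infty$ with a random Hamiltonian system. For a Lévy process, this system is a string whose mass is a stable subordinator. Faggionato [9] determined the order of its mean eigenvalue counting function. The density of states and the Lyapunov exponent of chains with heavy-tailed masses have been studied in physics, see Alexander et al. [1] and Bernard and Texier [3]. The two constants in Theorem 5 are quantities of this kind, and we do not claim their values as new. Our contribution concerns the eigenfunctions, of equations of any order, and their use in approximation. We combine products of random matrices with spectral averaging, as in Simon and Wolff [22]. The step particular to our setting is to center $V_j$ at a shock chosen with probability proportional to its squared score. This turns estimates at a fixed frequency into estimates for the eigenfunctions themselves.

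Section 2 introduces the model and the known results that we use. Section 3 contains the main theorems. Section 4 gives exact constants for first order equations, and Section 5 treats a nonparametric model. The proofs are in Sections 6 and 7.

## 2. Preliminary results

Fix an integer $m\ge1$ and an operator

$$\mathcal D=\frac{d^m}{dt^m}+\sum_{k<m}b_k(t)\frac{d^k}{dt^k},\qquad b_k\in C^\infty[0,1].$$

Its impulse response $\theta_s$ vanishes on $[0,s)$ and solves $\mathcal D\theta_s=0$ on $[s,1]$, with $\theta_s^{(m-1)}(s)=1$ and all lower derivatives zero at $s$. If $\mathcal D=d/dt$, then $\theta_s=1_{[s,1]}$. Set

$$p=\alpha/2,\qquad \beta=2m-1+1/p,$$

and note that $p\beta>1$. The letters $K$ and $c$ denote positive constants, which may change from line to line.

Regular variation is defined as in [16]. We write $\Theta$ for a random function whose law is the angular measure.

**Assumption 1.** The $X_n$ are i.i.d. copies of a function $X$ that is regularly varying in $L^2$ with index $\alpha\in(0,2)$. Up to a random sign, $\Theta=\theta_s/\|\theta_s\|$, where $s$ has density $g(s)\|\theta_s\|^\alpha$, and $g$ is continuous and positive on $[0,1]$.

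**Remark 1.** Let $Z$ be a Lévy process whose Lévy measure is regularly varying with index $\alpha$. Let $\sigma$ be a predictable càglàd process with $E\sup|\sigma|^{\alpha+\delta}<\infty$ for some $\delta>0$. Hult and Lindskog [15] showed that $\int_0^t\sigma\,dZ$ is regularly varying and that its extreme paths are single steps. The map $1_{[s,1]}\mapsto\theta_s$ extends to a bounded operator on $L^2$. Hence $X=\int_0^1\theta_s\sigma(s)\,dZ(s)$ satisfies Assumption 1 with $g\propto E|\sigma(\cdot)|^\alpha$, provided that this function is continuous and positive.

Some results concern the following special case.

**Assumption 2.** Assumption 1 holds with $X=\int_0^1\theta_s\,g(s)^{1/\alpha}dZ(s)$, where $Z$ is the symmetric stable process with Lévy measure $(\alpha/2)|r|^{-\alpha-1}dr$.

Let $NP(\|X\|>a_N)\to1$. If $\Theta$ is not confined to a finite dimensional subspace, Theorem 2 of [16] applies and gives

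$$Na_N^{-2}\widehat C\xrightarrow{d}C_\infty=\sum_nP_n\,\Theta_n\otimes\Theta_n.\tag{2}$$

Here the $P_n$ are Poisson points with intensity $px^{-p-1}dx$, and the $\Theta_n$ are independent copies of $\Theta$. Under Assumption 1, this becomes

$$C_\infty=\sum_iw_i\,\theta_{s_i}\otimes\theta_{s_i},\tag{3}$$

where $\Pi=\{(s_i,w_i)\}$ is a Poisson process with intensity $g(s)\,ds\,pw^{-p-1}dw$. Our results on (3) do not use the normalization of $g$.

Let $\Lambda_1\ge\Lambda_2\ge\cdots$ and $V_j$ be the eigenvalues and the orthonormal eigenfunctions of $C_\infty$. Set

$$L_j=\Lambda_j^{-1/\beta},\qquad u_j(s)=\langle\theta_s,V_j\rangle .$$

We call the $L_j$ the *frequencies* of $\Pi$. For any $v\in L^2$, the function $u(s)=\langle\theta_s,v\rangle$ solves $\mathcal D^*u=v$ with $u^{(k)}(1)=0$ for $k<m$. In particular, $\|u^{(m)}\|\le K\|v\|$.

We use three known results. The configuration $\Pi$ without its $i$th point is denoted by $\Pi^i$.

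**Fact 1** (Mecke's formula, Last and Penrose [18], Theorem 4.1). For measurable $f\ge0$,

$$E\sum_if(s_i,w_i,\Pi^i)=\iint Ef(s,w,\Pi)\,g(s)\,pw^{-p-1}dw\,ds.$$

**Fact 2** (Simon [21], Theorem 11.8). Let $T$ be self-adjoint and $\theta\ne0$. If $\mu_w$ is the spectral measure of $T+w\,\theta\otimes\theta$ at $\theta$, then $\int_{\mathbb R}\mu_w\,dw$ is the Lebesgue measure.

**Fact 3** (Goldsheid and Margulis [12]; Benoist and Quint [2], Theorems 4.28 and 10.9). Let $T_1,T_2,\dots$ be i.i.d. in $Sp(2m,\mathbb R)$, with $E\log\|T_1\|<\infty$ and with support generating a Zariski dense subgroup. Then the first $m$ Lyapunov exponents satisfy $\gamma_1>\dots>\gamma_m>0$. In any irreducible representation, $n^{-1}\log|T_n\cdots T_1f|$ converges to the top exponent of that representation, in $L^1$ and uniformly over unit vectors $f$.

## 3. General localization results

### 3.1. Eigenvalues and eigenfunctions of the limit

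We first determine the scale of the $j$th component. Set $\bar g=\int_0^1g(t)^{1/(p\beta)}dt$.

**Theorem 1.** *Under Assumption 1, with probability one, $C_\infty$ is injective, its eigenvalues are simple, and*

$$\Lambda_j\sim(\kappa\bar g/j)^{\beta},\qquad j\to\infty,\tag{4}$$

*where $\kappa\in(0,\infty)$ depends only on $m$ and $\alpha$.*

Thus $V=(V_j)$ is a basis and $L_j\sim j/(\kappa\bar g)$. By Theorem 5 of [16], each $\hat v_j$ converges in distribution to $V_j$, up to sign.

The numbers

$$a_{ij}^2=w_iu_j(s_i)^2/\Lambda_j$$

sum to one over $i$. They are the shares of the extreme curves in the $j$th eigenvalue. Given $\Pi$, choose an index $i(j)$ with probabilities $a_{ij}^2$, and define the *center* $\tau_j=s_{i(j)}$. The following theorem is our main result.

**Theorem 2.** *Under Assumption 1, there are constants $K,c>0$ and random variables $R_j\ge0$ such that, whenever $L_j\ge1$,*

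$$|V_j(t)|+L_j^m|u_j(t)|\le L_j^{1/2}\exp\{R_j-cL_j|t-\tau_j|\},\qquad t\in[0,1].\tag{5}$$

*For all $L\ge1$, $r\ge0$ and intervals $I\subset[0,1]$ of length $1/L$,*

$$E\,\#\{j:\ L\le L_j<2L,\ \tau_j\in I,\ R_j\ge r\}\le Ke^{-cr}.\tag{6}$$

*In particular, with probability one, for all large $j$ and all $t$,*

$$|V_j(t)|\le j^Ke^{-cj|t-\tau_j|}.$$

**Remark 2.** These bounds are random versions of the basic properties of a wavelet basis. By (5), $V_j$ lives on the scale $1/L_j$. It equals $\mathcal D^*u_j$ with $u_j$ localized as well, which plays the role of $m$ vanishing moments. By (6), each dyadic band of frequencies has a bounded expected number of functions per cell of length $1/L$.

### 3.2. Approximation by the largest scores

For an orthonormal system $e=(e_j)$, let $\sigma_n(f;e)$ be the least distance from $f$ to the span of $n$ of the $e_j$. It is attained by keeping the $n$ largest coefficients in absolute value.

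**Theorem 3.** *Suppose Assumption 1 holds.*

*(i) If $f=\int\theta_s\,\mu(ds)$ for a finite signed measure $\mu$, then $\sigma_n(f;V)=O_P(n^{-m})$.*

*(ii) Under Assumption 2, if $X$ is independent of $C_\infty$, then*

$$\sigma_n(X;V)=O_P\big(n^{-(m-1+1/\alpha)}\big).$$

*(iii) Under Assumption 2, this rate is optimal. With the supremum taken over all orthonormal bases,*

$$\lim_{\delta\to0}\limsup_{n\to\infty}\sup_eP\big(\sigma_n(X;e)\le\delta n^{-(m-1+1/\alpha)}\big)=0.$$

**Remark 3.** Let $\mathcal D=d/dt$. Part (i) gives the wavelet rate $1/n$ for each function of bounded variation, and part (ii) gives $n^{-1/\alpha}$. In the basis (1), the $j$th coefficient of $X$ in part (ii) is symmetric stable with scale at least $c/j$. With probability at least $1-K\delta$, half of the first $4n$ coefficients therefore exceed $\delta/n$ in absolute value. The error in that basis is then at least $\delta n^{-1/2}$.

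For stable curves, the conclusions pass to the sample FPCs with an index that grows with $N$.

**Theorem 4.** *Under Assumption 2, there is $c_0>0$ with the following properties. For each $N$, the sample and $C_\infty$ can be defined on one probability space so that*

$$\max_{j\le N^{c_0}}\min_\pm\|\hat v_j\pm V_j\|=O_P(N^{-1/4}).$$

*If $X$ is independent of the sample, $n\to\infty$ and $n\le N^{c_0}$, then*

$$\sigma_n(X;\hat v)=O_P\big(n^{-(m-1+1/\alpha)}\big).$$

## 4. First order models

The case $m=1$ covers Lévy processes, Ornstein–Uhlenbeck processes and stochastic integrals. Set

$$\nu=\frac2{2+\alpha},\qquad G(t)=\bar g^{-1}\int_0^tg(s)^\nu ds.$$

For a Lévy process, $G(t)=t$.

**Theorem 5.** *Suppose Assumption 1 holds with $m=1$. Then the constant in (4) is*

$$\kappa=\frac{\{\nu^2\Gamma(1-\alpha/2)\}^\nu}{\Gamma(\nu)\Gamma(1+\nu)},$$

*and, with probability one, as $j\to\infty$,*

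$$\sup_{0\le t\le1}\Big|\frac1j\log\big(|V_j(t)|+j|u_j(t)|\big)+\pi\cot\Big(\frac{\pi\alpha}{2+\alpha}\Big)|G(t)-G(\tau_j)|\Big|\to0.$$

The sum under the logarithm is the amplitude of the oscillating function $V_j$. For the basis (1), the corresponding sum stays between two positive constants. In the time scale $G$, the rate depends on the law of $X$ only through $\alpha$. For the Cauchy process, it is $\pi/\sqrt3$.

## 5. Extreme curves with one singularity

Infinite variance alone does not imply localization: in Theorem 7 of [16], the $V_j$ are a permutation of an arbitrary given basis. However, an averaged form of localization needs no differential equation. Let $\theta_s^0$ be the impulse response of $d^m/dt^m$, and let $H^m$ be the Sobolev space.

**Assumption 3.** The $X_n$ are i.i.d. and regularly varying in $L^2$ with index $\alpha\in(0,2)$, and $\Theta=\Delta\,\theta_T^0+\rho$. Here $\Delta\in\mathbb R$, $T\in[0,1]$ and $\rho\in H^m$ are random and may be dependent. We assume that $E\|\rho\|_{H^m}^\alpha<\infty$ and that the measure $E[|\Delta|^\alpha;T\in ds]$ has a continuous positive density $g$.

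For $m=1$, an extreme curve is thus a smooth random function with at most one jump.

**Theorem 6.** *Under Assumption 3, the limit in (2) satisfies (4) with probability one, and*

$$\frac1J\sum_{j\le J}\int_0^1|V_j(t)|\,dt\xrightarrow{P}0,\qquad J\to\infty.$$

If $\int|V_j|\le\varepsilon$, then the set $\{|V_j|>\varepsilon^{-1/2}\}$ has measure at most $\varepsilon$ and carries at least $1-\varepsilon^{1/2}$ of $\int V_j^2$. Hence all but a vanishing fraction of the FPCs concentrate on sets of vanishing measure.

## 6. Proofs of the results of Section 3

### 6.1. Rescaling and the eigenvalue count

For $L>0$ and $v\in L^2$, put $\tilde v(x)=L^{-1/2}v(x/L)$ on $[0,L]$. This unitary map carries $L^\beta C_\infty$ to $FF^*$, where $F:\ell^2\to L^2[0,L]$ has columns $\tilde w_i^{1/2}\tilde\theta_{x_i}$. Here

$$x_i=Ls_i,\qquad \tilde w_i=L^{1/p}w_i,$$

and $\tilde\theta$ is the impulse response for the coefficients $\tilde b_k(x)=L^{k-m}b_k(x/L)$. The points $(x_i,\tilde w_i)$ have intensity $g(x/L)\,dx\,pw^{-p-1}dw$. We write $S=\sum_i\tilde w_i\delta_{x_i}$ and

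$$\tilde u(x)=\langle\tilde\theta_x,\tilde v\rangle=L^{m-1/2}u(x/L).$$

Then $\|\tilde u^{(m)}\|\le K\|v\|$ and $\int\tilde u^2dS=L^\beta\langle C_\infty v,v\rangle$.

The *homogeneous model* has $b_k=0$ and a constant intensity $g_0$. Dilating space by $h=g_0^{1/(p\beta)}$ and multiplying the weights by $h^{1-2m}$ reduces it to $g_0=1$.

Consider an interval of fixed length starting at $Lt$. We couple the rescaled model on it with the homogeneous model of intensity $g(t)$, by multiplying the weights of one unit intensity process by $g(x/L)^{1/p}$ and by $g(t)^{1/p}$, respectively. As $L\to\infty$, the ratios of the weights tend to one and the $\tilde b_k$ tend to zero, uniformly in $t$. We call this *freezing*.

**Proof of Theorem 1, except for simplicity.** If $C_\infty v=0$, then the continuous function $u$ vanishes on the dense set $\{s_i\}$. Hence $v=\mathcal D^*u=0$.

The count $\mathcal N(L)=\#\{j:L_j\le L\}$ is the number of singular values of $F$ that are at least one. Cut $F$ at a point $z$ by replacing $\tilde\theta_{x_i}$ with $\tilde\theta_{x_i}1_{[0,z]}$ whenever $x_i\le z$. The removed parts lie in an $m$-dimensional space, so the count changes by at most $m$. Cutting at all multiples of $\ell$ leaves a direct sum of independent cell operators.

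The count of a cell is at most $\sum\min(K_\ell\tilde w_i,1)$, summed over its points. To see this, use the rank for the large weights and the trace for the others. The cell counts therefore have bounded exponential moments, and

$$E\mathcal N(L)\le KL.\tag{7}$$

For $L\le1$, the same argument without cutting gives $E\mathcal N(L)\le KL^{p\beta}$, so (7) holds for all $L>0$.

Let $n(L)=E\mathcal N(L)$ in the homogeneous model with $g_0=1$. This function is nondecreasing and unbounded, and cutting gives $|n(\ell+\ell')-n(\ell)-n(\ell')|\le m$. By sub- and superadditivity, $|n(\ell)-\kappa\ell|\le m$ for some $\kappa\in(0,\infty)$.

Under freezing, the cell operators differ by $o_P(1)$ in norm. In the homogeneous model, replacing the threshold $1$ by $1\pm\varepsilon$ amounts to multiplying the length by $(1\pm\varepsilon)^{-2/\beta}$. For large $L$, the mean count of a cell at $Lt$ is therefore within $m+1$ of $\kappa\ell g(t)^{1/(p\beta)}$. Chernoff's bound yields

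$$P\big(|\mathcal N(L)-\kappa\bar gL|>KL/\ell\big)\le e^{-c_\ell L}$$

for large $L$, with $K$ independent of $\ell$. The Borel–Cantelli lemma along the integers and monotonicity give $\mathcal N(L)/L\to\kappa\bar g$, which is (4). ∎

### 6.2. Estimates at a fixed frequency

Let $L\ge1$. Let $A(x)$ be the companion matrix of the rescaled differential operator, $\Phi(x,z)$ its fundamental matrix, and $\mathbf e_k$ the coordinate vectors of $\mathbb R^m$. Then $\tilde\theta_z(x)=\mathbf e_1^\top\Phi(x,z)\mathbf e_m$ for $x\ge z$. For $L=L_j$ and $v=V_j$, define

$$\zeta(x)=\int_{[0,x]}\Phi(x,z)\mathbf e_m\tilde u(z)\,dS(z),\qquad \eta(x)=\int_x^L\Phi(z,x)^\top\mathbf e_1\tilde v(z)\,dz.$$

We have $\eta_m=\tilde u$, and the equation $\tilde v=FF^*\tilde v$ says that $\zeta_1=\tilde v$. Hence $y_j=(\zeta,\eta)$ solves

$$d\zeta=A\zeta\,dx+\mathbf e_m\eta_m\,dS,\qquad d\eta=-(A^\top\eta+\mathbf e_1\zeta_1)\,dx,\tag{8}$$

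with $\zeta(0)=0$ and $\eta(L)=0$. Since $\eta_{k-1}=-\eta_k'+\tilde b_{k-1}\eta_m$, the quantities $|\eta|$ and $\max_{k<m}|\tilde u^{(k)}|$ are comparable, uniformly in $L\ge1$.

We now study (8) for deterministic $L$. Its transfer matrices preserve the symplectic form

$$\Omega(y,\hat y)=\zeta\cdot\hat\eta-\eta\cdot\hat\zeta.$$

Over any subinterval of a block of length $\ell$, they satisfy

$$\|T\|=\|T^{-1}\|\le e^{K\ell}\prod(1+\tilde w_i),\tag{9}$$

where the product runs over the block. The right-hand side has bounded moments of every order less than $p$.

**Lemma 1.** *For $s\in[0,1]$ and $L\ge1$, there is $Q=Q(s,L,\Pi)\ge0$ with $P(Q>r)\le Ke^{-cr}$ such that*

$$|y(x)|\le e^{Q-c|x-Ls|}|y(Ls)|$$

*for every solution of (8) on $[0,Ls]$ with $\zeta(0)=0$, and for every solution on $[Ls,L]$ with $\eta(L)=0$.*

**Proof.** We first verify Zariski density in the homogeneous model. Let $B$ be the constant matrix of the $dx$ part of (8), and put $\phi=(\mathbf e_m,0)$. A point of weight $w$ acts by $I+w\,\Omega(\phi,\cdot)\phi$.

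With positive probability, a unit interval has one point near a prescribed location and weight, and arbitrarily little other mass. The support of the unit transfer matrix therefore contains $e^B$ and all the matrices

$$e^{(1-x)B}\big(I+w\,\Omega(\phi,\cdot)\phi\big)e^{xB},\qquad x\in[0,1],\ w\ge0.$$

Put $\phi_x=e^{-xB}\phi$. It follows that the Lie algebra of the Zariski closure contains every $\Omega(\phi_x,\cdot)\phi_x$.

Up to signs, $\phi,B\phi,\dots,B^{2m-1}\phi$ are the $2m$ coordinate vectors, the last being $(0,\mathbf e_m)$, and $B^{2m}=0$. Hence the $\phi_x$ span $\mathbb R^{2m}$, and

$$\Omega(\phi_x,\phi_z)=\pm(x-z)^{2m-1}/(2m-1)!\ne0,\qquad x\neq z.$$

Taking commutators, we obtain all the maps $\Omega(\phi_x,\cdot)\phi_z+\Omega(\phi_z,\cdot)\phi_x$. They span $\mathfrak{sp}(2m,\mathbb R)$, so Fact 3 applies.

For a Lagrangian subspace $\mathcal L$ with unit $m$-vector $f$, set

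$$q(T,\mathcal L)=\max_{0\ne y\in\mathcal L}\frac{|y|}{|Ty|}\le\frac{\|\wedge^{m-1}T\|}{|(\wedge^mT)f|}.$$

Such vectors $f$ span an irreducible representation with top exponent $\gamma_1+\dots+\gamma_m$. By Fact 3, the transfer matrix $T(\ell)$ over length $\ell$ satisfies

$$\limsup_{\ell\to\infty}\ell^{-1}\sup_{\mathcal L}E\log q(T(\ell),\mathcal L)\le-\gamma_m<0.$$

The dilation that reduces $g_0$ to one acts on $y$ by a fixed diagonal symplectic matrix. We can thus choose $\ell$ so that $E\log q(T(\ell),\mathcal L)\le-3$ for all $\mathcal L$ and all $g_0$ in the range of $g$.

Since $|\log q|\le\log\|T\|$, freezing and (9) give $E\log q\le-2$ for every block of length $\ell$ in the true model, once $L$ is large. Using (9) again, we find $\delta>0$ such that

$$E\,q(T,\mathcal L)^\delta\le1-\delta$$

for all blocks and all $\mathcal L$.

Divide $[0,Ls]$ into blocks, starting from $Ls$. The values at $x$ of the solutions with $\zeta(0)=0$ form a Lagrangian subspace, which depends only on the points to the left of $x$. Let $Z_k$ be the supremum of $|y(x)|/|y(Ls)|$ over these solutions and over $x$ in the $(k+1)$st block. Then $Z_k$ is at most the product of $k$ factors $q$ and one factor (9). Successive conditioning gives $EZ_k^\delta\le K(1-\delta)^k$.

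Hence $\sum_k(e^{c\ell(k+1)}Z_k)^\delta$ has a bounded mean for small $c$, and this proves the claim to the left of $Ls$. The same argument with inverse matrices applies to the right. For bounded $L$, the claim follows directly from (9). ∎

**Lemma 2.** *For $s\in[0,1]$ and $L\ge1$, there is $D=D(s,L,\Pi)\ge1$ with $P(D>r)\le Ke^{-cr}$ such that, for all $v\in L^2$,*

$$\max_{k<m}\sup_{|x-Ls|\le1}|\tilde u^{(k)}(x)|^2\le KD^K\Big(\|v\|^2+\int\tilde u^2dS\Big).$$

**Proof.** Call an interval $[Ls+2k,Ls+2k+1]$ occupied if it contains a point with $\tilde w_i\ge1$. Inside $[0,L]$, these events are independent and have probability at least $c$. Let $D$ be the least positive integer such that either $Ls+D\ge L$, or $[Ls,Ls+D]$ contains $m$ occupied intervals. Then $D$ has an exponential tail.

On $[Ls-1,Ls+D]\cap[0,L]$, compare $\tilde u$ with its Taylor polynomial of degree $m-1$ at the right endpoint. The difference and its first $m-1$ derivatives are at most $KD^m\|v\|$. In the first case, the polynomial is zero. In the second case, there are $m$ points, at least one apart, at which $\tilde u^2\le\int\tilde u^2dS$. Lagrange interpolation at these points bounds the polynomial and its derivatives. ∎

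### 6.3. From fixed frequencies to eigenfunctions

Write $\Pi_j=\Pi^{i(j)}$, and let $\omega_j=L_j^{1/p}w_{i(j)}$ be the rescaled weight at the center. For measurable $f\ge0$, we claim that

$$E\sum_j\omega_j^p\,f(\tau_j,L_j,\Pi_j)\le p\beta\int_0^1\!\!\int_0^\infty Ef(s,l,\Pi)\,g(s)\,dl\,ds.\tag{10}$$

Indeed, the left-hand side equals

$$E\sum_iw_i^{1+p}\sum_j\langle\theta_{s_i},V_j\rangle^2\,\Lambda_j^{-1}L_j\,f(s_i,L_j,\Pi^i).$$

The inner sum is an integral against the spectral measure at $\theta_{s_i}$. In Fact 1, the factor $w^{1+p}$ cancels the density $w^{-p-1}$. By Fact 2, integration over $w>0$ then bounds the spectral measure by $d\lambda$. Substituting $\lambda=l^{-\beta}$ gives (10).

If $\Lambda_j$ is multiple, then one of its eigenvectors is orthogonal to $\theta_{\tau_j}$, so $L_j$ is a frequency of $\Pi_j$. Let $f$ be the indicator that $l$ is a frequency of $\Pi$. The right-hand side of (10) is then zero. The eigenvalues are therefore simple, which completes the proof of Theorem 1.

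**Lemma 3.** *Let $L\ge1$, let $I\subset[0,1]$ be an interval of length $1/L$, and put $\mathcal J=\{j:L\le L_j<2L,\ \tau_j\in I\}$. For a measurable set $\mathcal A$, put*

$$\pi_{\mathcal A}=\int_I\int_L^{2L}P\big((s,l,\Pi)\in\mathcal A\big)\,dl\,ds.$$

*Then, for all $z>0$,*

$$E\#\{j\in\mathcal J:(\tau_j,L_j,\Pi_j)\in\mathcal A\}\le K\pi_{\mathcal A}^{1-p},\qquad E\#\{j\in\mathcal J:\omega_j\ge z\}\le Kz^{-p}.$$

**Proof.** By (10),

$$E\#\{j\in\mathcal J:\omega_j\ge z,\ (\tau_j,L_j,\Pi_j)\in\mathcal A\}\le Kz^{-p}\pi_{\mathcal A}.\tag{11}$$

Since $\pi_{\mathcal A}\le1$, this gives the second bound.

It remains to control the small weights. Rescale by $L$. A unit vector in the span of $\{V_j:L\le L_j<2L\}$ satisfies $\int\tilde u^2dS\le1$, and removing a point only decreases this integral. Apply Lemma 2 to $\Pi^i$ and maximize over such vectors. We obtain

$$\sum_{L\le L_j<2L}u_j(s_i)^2\le KL^{1-2m}D(s_i,L,\Pi^i)^K,$$

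and therefore

$$\sum_{L\le L_j<2L}a_{ij}^2\le K\tilde w_i\,D(s_i,L,\Pi^i)^K.$$

The inequality $\omega_j<z$ implies $\tilde w_{i(j)}<z$. By Fact 1,

$$E\#\{j\in\mathcal J:\omega_j<z\}\le K\int_0^zw\,pw^{-p-1}dw\le Kz^{1-p}.$$

Add this to (11) and let $z\downarrow\pi_{\mathcal A}$. ∎

**Proof of Theorem 2.** Rescale by $L_j\ge1$ and put $x_*=L_j\tau_j$. Let $Q_j$ and $D_j$ be the variables of Lemmas 1 and 2 evaluated at $(\tau_j,L_j,\Pi_j)$. Let $M_j$ be the rescaled mass of $\Pi_j$ within distance one of $x_*$.

On each side of $x_*$, the function $y_j$ solves the system built from $\Pi_j$, with the appropriate boundary condition. Hence

$$|y_j(x)|\le e^{Q_j-c|x-x_*|}Y_j,\qquad Y_j=\max(|y_j(x_*-)|,|y_j(x_*)|).\tag{12}$$

Take a unit interval $U\subset[0,L_j]$ with $x_*$ in its interior. Lemma 2 gives $|\eta|\le KD_j^K$ on $U$. By (8), $\zeta$ differs on $U$ from a solution $\zeta^0$ of $\zeta'=A\zeta$ by at most $K(\omega_j+M_j)D_j^K$. Taylor's formula on a short subinterval shows that

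$$\sup_U|\zeta^0|\le K\|\zeta_1^0\|_{L^2(U)}.$$

Since $\|\zeta_1\|=1$, we conclude that $Y_j\le K(1+\omega_j+M_j)D_j^K$. Define

$$R_j=Q_j+\log\{2K(1+\omega_j+M_j)D_j^K\},$$

with $K\ge1$. Then

$$2|y_j(x)|\le e^{R_j-c|x-x_*|},\tag{13}$$

which implies (5).

For deterministic $(s,l)$, the variables $Q$, $D$ and $\log(1+M)$ have uniformly exponential tails. Lemma 3 therefore gives (6). Cover $[0,1]$ by at most $2L$ intervals, and take $r$ to be a large multiple of $\log L$. The Borel–Cantelli lemma over dyadic $L$ and (4) give $R_j\le K\log j$ for all large $j$. The last claim follows. ∎

### 6.4. Approximation

**Proof of Theorem 3.** We first improve (13) near the center. At the point $\min(L_j,x_*+R_j/c)$ we have $|\eta|\le1$. Taylor's formula from this point, together with $\|\tilde u_j^{(m)}\|\le K$, gives

$$|\tilde u_j(x)|\le K(1+R_j)^m\min\{1,e^{R_j-c|x-x_*|}\}.$$

Fix $s$ and apply (6) to the intervals at distances $k/L$ from $s$. Their contributions decrease exponentially in $k$. Integrating the $\alpha$th power of the last display instead gives a polynomial in $R_j$, to which (6) applies as well. Thus, for $L\ge1$,

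$$\sup_sE\sum_{L\le L_j<2L}|u_j(s)|\le KL^{1/2-m},\qquad E\sum_{L\le L_j<2L}\int_0^1|u_j|^\alpha\le KL^{1-p\beta}.\tag{14}$$

For a function with coefficients $\xi_j$ in the basis $V$, put

$$W=\sum_j\min(\xi_j^2/\varepsilon^2,1).$$

If $W\le k$, then at most $k$ coefficients exceed $\varepsilon$ in absolute value, and keeping them gives $\sigma_k^2\le k\varepsilon^2$. By Markov's inequality, it suffices to show that $EW\le Kn$, with $\varepsilon=n^{-m-1/2}$ in (i) and $\varepsilon=n^{-\beta/2}$ in (ii). By (7), the terms with $L_j<n$ contribute at most $Kn$.

In (i), $\xi_j=\int u_j\,d\mu$. By (14), the other terms contribute at most

$$K\varepsilon^{-1}\sum_{k\ge0}(2^kn)^{1/2-m}\le Kn.$$

In (ii), given $C_\infty$, the variable $\xi_j$ is symmetric stable, and

$$E[\min(\xi_j^2/\varepsilon^2,1)\mid C_\infty]\le K\varepsilon^{-\alpha}\int_0^1|u_j|^\alpha.$$

The terms with $L_j\ge L\ge1$ thus contribute at most

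$$Kn^{p\beta}L^{1-p\beta},\tag{15}$$

which is $Kn$ for $L=n$. Since $(\beta-1)/2=m-1+1/\alpha$, this proves (ii).

For (iii), use the series representation of $X$ with Gaussian multipliers, see Samorodnitsky and Taqqu [20], Chapter 3. It shows that, up to a constant factor, $X$ is conditionally centered Gaussian with covariance $C'$, where $C'$ is a copy of $C_\infty$. Condition on $C'$, and put

$$\varepsilon^2=\Lambda'_{4n},\qquad d_j=\min(\langle C'e_j,e_j\rangle,\varepsilon^2).$$

By concavity, $\sum_jd_j\ge\sum_j\min(\Lambda_j',\varepsilon^2)\ge4n\varepsilon^2$.

Each event $\{\langle X,e_j\rangle^2<\delta^2d_j\}$ has probability at most $\delta$. With probability at least $1-2\delta$, the indices for which it occurs carry at most half of $\sum_jd_j$. Any $n$ indices carry at most $n\varepsilon^2$. Hence $\sigma_n(X;e)^2\ge\delta^2n\Lambda'_{4n}$ with probability at least $1-2\delta$, and (4) completes the proof. ∎

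**Proof of Theorem 4.** We bound the eigenvalue gaps by interlacing, as in Combes et al. [8]. If another frequency lies within $\delta\le1$ of $L_j$, then so does a frequency of $\Pi_j$. By (7), the corresponding set in Lemma 3 has

$$\pi_{\mathcal A}\le2\delta L^{-1}E\mathcal N(2L+1)\le K\delta.$$

The expected number of such $j$ with $L\le L_j<2L$ is thus at most $KL\delta^{1-p}$. Take $\delta=L^{-2/(1-p)}$ and sum over dyadic $L$. With Theorem 1, this gives a constant $K_1$ and a random variable $\chi>0$ such that

$$\min_{k\ne j}|\Lambda_j-\Lambda_k|\ge\chi j^{-K_1},\qquad j\ge1.\tag{16}$$

Attach to the points of $\Pi$ independent random signs $\epsilon_i$ and independent labels $n_i$, uniform on $\{1,\dots,N\}$. The functions

$$X_n=N^{1/\alpha}\sum_{i:\,n_i=n}\epsilon_iw_i^{1/2}\theta_{s_i}$$

are i.i.d. copies of $X$, and

$$N^{-2/\alpha}\sum_{n=1}^NX_n\otimes X_n-C_\infty=\sum_{i\ne k}1_{\{n_i=n_k\}}\epsilon_i\epsilon_k(w_iw_k)^{1/2}\theta_{s_i}\otimes\theta_{s_k}.$$

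Given $\Pi$, the Hilbert–Schmidt norm of this operator has second moment at most $2(\operatorname{tr}C_\infty)^2/N$. Centering adds a term of norm $N^{-1}\|\sum_i\epsilon_iw_i^{1/2}\theta_{s_i}\|^2$. Therefore

$$\|N^{1-2/\alpha}\widehat C-C_\infty\|=O_P(N^{-1/2}).$$

The perturbation bound (48) of [16] and our gap bound (16) give

$$\max_{j\le J}\min_\pm\|\hat v_j\pm V_j\|=O_P(J^{K_1}N^{-1/2}),$$

which proves the first claim.

By (15) and (4), there is $K_2$ such that, with probability tending to one, all the coefficients kept in the proof of Theorem 3(ii) have indices at most $n^{K_2}$. If $c_0$ is small, replacing these $V_j$ by $\pm\hat v_j$ changes the approximation by $\|X\|n^{1/2}O_P(N^{-1/4})$. For small $c_0$, this is $O_P(n^{-(\beta-1)/2})$. ∎

## 7. Proofs of the results of Sections 4 and 5

**Proof of Theorem 5.** Here $1/\beta=1-\nu=\alpha/(2+\alpha)$ and $1/(p\beta)=\nu$. The first two steps concern the homogeneous model with $g_0=1$.

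*The constant $\kappa$.* We use the method of Frisch and Lloyd [11]. For $x_1<\dots<x_k$, the Gram determinant of the functions $1_{[x_i,L]}$ is $(x_2-x_1)\cdots(L-x_k)$. The Fredholm expansion therefore shows that $\det(I\pm FF^*)=f_\pm(L)$, where

$$f_\pm(x)=1\pm\int_0^x(x-z)f_\pm(z)\,dS(z).$$

The process $Y=f_+'/f_+\ge0$ solves $dY=-Y^2dx+dS$ with $Y_0=0$. This flow preserves order, so $Y_x$ is stochastically increasing in $x$. By (7) and dominated convergence,

$$\frac1L\int_0^LEY_x\,dx=\frac1L\int_0^\infty\log\big(1+(L/l)^\beta\big)\,dn(l)\to\frac{\pi\kappa}{\sin(\pi/\beta)}.$$

Hence $Y_x$ converges in distribution to a variable $Y_\infty$ with mean $\pi\kappa/\sin(\pi\nu)$.

For $\lambda>0$,

$$\frac d{dx}Ee^{-\lambda Y_x}=\lambda E[Y_x^2e^{-\lambda Y_x}]-\Gamma(1-p)\lambda^pEe^{-\lambda Y_x}.$$

The right-hand side converges as $x\to\infty$, and its limit must be zero. Thus $\psi(\lambda)=Ee^{-\lambda Y_\infty}$ solves $\psi''=\Gamma(1-p)\lambda^{p-1}\psi$. The bounded solutions are the multiples of

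$$\lambda^{1/2}\,\mathrm K_\nu\big(2\nu\,\Gamma(1-p)^{1/2}\lambda^{1/(2\nu)}\big),$$

where $\mathrm K_\nu$ is the modified Bessel function. Its expansion at zero gives

$$EY_\infty=-\psi'(0)=\{\nu^2\Gamma(1-p)\}^\nu\,\frac{\Gamma(1-\nu)}{\Gamma(1+\nu)}.$$

Comparing the two expressions for $EY_\infty$ and using the reflection formula, we obtain $\kappa$.

*The Lyapunov exponent $\gamma=\gamma_1$.* We follow the argument of Thouless [23]. With probability one, the measures $L^{-1}\sum_j\delta_{L_j/L}$ converge vaguely to $\kappa\,dx$, and their distribution functions are bounded by one random multiple of $x$. The map $x\mapsto\log|1-(\cdot/x)^\beta|$ is continuous into $L^1[1,2]$. Its norm is $O(|\log x|)$ at zero and $O(x^{-\beta})$ at infinity. Hence, almost surely and in $L^1([1,2],dz)$,

$$\frac1L\log|\det(I-(zL)^\beta C_\infty)|\to\kappa z\int_0^\infty\log|1-x^{-\beta}|\,dx=\pi\kappa z\cot(\pi/\beta).$$

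The function $f_-$ is the coordinate $\eta$ of the solution of (8) with $y(0)=(0,1)$. By Fubini's theorem, there is thus a deterministic sequence $L\to\infty$ along which

$$L^{-1}\log|\eta(L)|\xrightarrow{P}\pi\kappa\cot(\pi/\beta).$$

On the other hand, $L^{-1}\log|y(L)|\xrightarrow{P}\gamma$. The second coordinates of $e^By$ and $e^B(I+\Omega(\phi,\cdot)\phi)y$ are $\eta-\zeta$ and $-\zeta$, so they do not both vanish if $y\neq0$. Both matrices lie in the support of the unit transfer matrix. Compactness of the unit circle gives

$$P\big(|\eta(L)|\ge c|y(L-1)|\big)\ge c.$$

Since also $|\eta|\le|y|$, the two limits coincide: $\gamma=\pi\kappa\cot(\pi/\beta)$.

*The eigenfunctions.* Return to the general model and fix $\varepsilon>0$. By Fact 3 and freezing, there is $\ell$ such that, for large $L$, the transfer matrix $T$ of a block of length $\ell$ at $Lt$ satisfies

$$\big|E\log|T^{\pm1}y|-\gamma\ell g(t)^\nu\big|\le\varepsilon\ell$$

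for all unit vectors $y$. By (9), the increments of $\log|y|$ over successive blocks have a bounded conditional exponential moment. Apply Chernoff's bound for martingale differences, and then a union bound over the blocks. Outside an event of probability $K_\varepsilon e^{-c_\varepsilon L}$, the nonzero solutions in Lemma 1 satisfy

$$\sup_x\Big|\log\frac{|y(x)|}{|y(Ls)|}+\gamma\bar gL\,|G(x/L)-G(s)|\Big|\le K\varepsilon L.\tag{17}$$

By Lemma 3 and the Borel–Cantelli lemma, (17) holds at $(\tau_j,L_j,\Pi_j)$ for all large $j$.

It remains to control $y_j$ at its center. From (12) and $\|\tilde V_j\|=1$, we get $Y_j\ge ce^{-Q_j}$. From (13), we get $Y_j\le e^{R_j}$. The two one-sided values of $|y_j|$ at $x_*$ differ by a factor of at most $1+\omega_j$. Both therefore have logarithm $O(1+R_j)=O(\log j)$. Finally,

$$|y_j(L_jt)|^2=L_j^{-1}\big(V_j(t)^2+L_j^2u_j(t)^2\big),\qquad \gamma\bar gL_j\sim\pi\cot(\pi/\beta)\,j.$$

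Letting $\varepsilon\to0$ completes the proof. ∎

**Proof of Theorem 6.** Write the series in (2) as $FF^*$ with $F=F_0+F_1$. The columns of $F_0$ and $F_1$ are $P_n^{1/2}\Delta_n\theta^0_{T_n}$ and $P_n^{1/2}\rho_n$, respectively. The operator $F_0F_0^*$ has the form (3), so Theorems 1 and 2 apply to its eigenelements $\Lambda_k^0$, $V_k^0$.

The $H^m$-norms of the columns of $F_1$ form a Poisson process, and the $n$th largest is $O(n^{-1/\alpha})$ almost surely. After the $n$ largest columns are removed, the squared Hilbert–Schmidt norm of $F_1:\ell^2\to H^m$ is $O(n^{1-2/\alpha})$. The singular values of this map are therefore $O(n^{-1/\alpha})$. Those of the embedding $H^m\subset L^2$ are $O(n^{-m})$. Hence the singular values of $F_1:\ell^2\to L^2$ are $O(n^{-(\beta+1)/2})$.

For each $J$, we can thus write $F_1$ as an operator of rank $o(J)$ plus an operator of norm $o(J^{-\beta/2})$. The inequalities for singular values of a sum give $\Lambda_j\sim\Lambda_j^0$, which is (4). In particular, $\Theta$ is not confined to a finite dimensional subspace, so the convergence in (2) holds.

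Put

$$\mathcal R=(I+J^\beta FF^*)^{-1},\qquad \mathcal R_0=(I+J^\beta F_0F_0^*)^{-1}.$$

By the resolvent identity, the map $F\mapsto(I+FF^*)^{-1}$ is 1-Lipschitz in the operator norm. Hence $\mathcal R-\mathcal R_0$ is the sum of an operator of norm $o(1)$ and an operator of rank $o(J)$ and norm at most one. It follows that

$$\sum_{j\le J}\sum_k\Big(\frac1{1+J^\beta\Lambda_j}-\frac1{1+J^\beta\Lambda_k^0}\Big)^2\langle V_j,V_k^0\rangle^2=\sum_{j\le J}\|(\mathcal R-\mathcal R_0)V_j\|^2=o(J).$$

Fix $\delta\in(0,1)$ and $0<\varepsilon<\delta/2$. By (4), the squared difference is bounded away from zero when $J$ is large, $\delta J\le j\le J$ and $|k-j|>\varepsilon J$. Let $V_j'$ be the projection of $V_j$ onto the span of $\{V_k^0:|k-j|\le\varepsilon J\}$. Then

$$\sum_{\delta J\le j\le J}\|V_j-V_j'\|^2=o(J).$$

Write $\|\cdot\|_1$ for the $L^1$ norm. By the Cauchy–Schwarz inequality, $\|V_j'\|_1^2\le\sum_{|k-j|\le\varepsilon J}\|V_k^0\|_1^2$. Therefore

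$$\frac1J\sum_{j\le J}\|V_j\|_1^2\le\delta+o(1)+5\varepsilon\sum_{\delta J/2\le k\le2J}\|V_k^0\|_1^2.\tag{18}$$

Use the Cauchy–Schwarz inequality within distance $R_k/(cL_k)$ of the center of $V_k^0$, and (5) elsewhere. This gives $\|V_k^0\|_1^2\le K(1+R_k)/L_k$. By (6), the sum of these bounds over one dyadic band has mean at most $K$. By (4), with probability tending to one, the indices in the last sum of (18) lie in a number of deterministic bands that depends only on $\delta$. That sum is thus $O_P(1)$, and it does not depend on $\varepsilon$. Let $J\to\infty$, then $\varepsilon\to0$, and then $\delta\to0$. ∎

## References

[1] S. Alexander, J. Bernasconi, W.R. Schneider, R. Orbach, Excitation dynamics in random one-dimensional systems, Rev. Modern Phys. 53 (1981) 175–198.

[2] Y. Benoist, J.-F. Quint, Random Walks on Reductive Groups, Springer, 2016.

[3] M. Bernard, C. Texier, Disordered harmonic chain with random masses and springs: a combinatorial approach, 2025, arXiv:2506.18693.

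[4] R. Carmona, J. Lacroix, Spectral Theory of Random Schrödinger Operators, Birkhäuser, 1990.

[5] K. Chen, J. Lei, Localized functional principal component analysis, J. Amer. Statist. Assoc. 110 (2015) 1266–1275.

[6] S. Clémençon, N. Huet, A. Sabourin, Regular variation in Hilbert spaces and principal component analysis for functional extremes, Stochastic Process. Appl. 174 (2024) 104375.

[7] A. Cohen, J.-P. d'Ales, Nonlinear approximation of random functions, SIAM J. Appl. Math. 57 (1997) 518–540.

[8] J.-M. Combes, F. Germinet, A. Klein, Generalized eigenvalue-counting estimates for the Anderson model, J. Stat. Phys. 135 (2009) 201–216.

[9] A. Faggionato, Spectral analysis of 1D nearest-neighbor random walks and applications to subdiffusive trap and barrier models, Electron. J. Probab. 17 (2012), arXiv:0905.2900.

[10] J. Fageot, M. Unser, J.P. Ward, The n-term approximation of periodic generalized Lévy processes, J. Theoret. Probab. 33 (2020) 180–200.

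[11] H.L. Frisch, S.P. Lloyd, Electron levels in a one-dimensional random lattice, Phys. Rev. 120 (1960) 1175–1189.

[12] I.Ya. Goldsheid, G.A. Margulis, Lyapunov indices of a product of random matrices, Russian Math. Surveys 44 (5) (1989) 11–71.

[13] D. Hackmann, Karhunen–Loève expansions of Lévy processes, 2016, arXiv:1603.00677.

[14] L. Horváth, P. Kokoszka, Inference for Functional Data with Applications, Springer, 2012.

[15] H. Hult, F. Lindskog, Extremal behavior of stochastic integrals driven by regularly varying Lévy processes, Ann. Probab. 35 (2007) 309–339.

[16] P. Kokoszka, R. Kulik, Principal component analysis of infinite variance functional data, J. Multivariate Anal. 193 (2023) 105123.

[17] P. Kokoszka, S. Stoev, Q. Xiong, Principal components analysis of regularly varying functions, Bernoulli 25 (2019) 3864–3882.

[18] G. Last, M. Penrose, Lectures on the Poisson Process, Cambridge University Press, 2017.

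[19] P. Pad, M. Unser, Optimality of operator-like wavelets for representing sparse AR(1) processes, IEEE Trans. Signal Process. 63 (2015) 4827–4837.

[20] G. Samorodnitsky, M.S. Taqqu, Stable Non-Gaussian Random Processes, Chapman & Hall, 1994.

[21] B. Simon, Trace Ideals and Their Applications, second ed., American Mathematical Society, 2005.

[22] B. Simon, T. Wolff, Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians, Comm. Pure Appl. Math. 39 (1986) 75–90.

[23] D.J. Thouless, A relation between the density of states and range of localization for one dimensional random systems, J. Phys. C 5 (1972) 77–81.
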